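# What Is Easier to Test than Clusterability? Blow-Ups, Split Graphs, and Non-Adaptive Testers

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural balance and $k$-clusterability of a labeled complete graph can be tested with $\widetilde O(1/\varepsilon)$ non-adaptive queries, while clusterability with any number of clusters takes $\Theta(1/\varepsilon^{4/3})$. We explain this contrast by a theorem about arbitrary graph properties. Throughout, the number of vertices $n$ is large compared with $1/\varepsilon$, and structure is described up to $o(n^2)$ label flips.

First, suppose a nontrivial property is testable with $o(1/\varepsilon^{4/3})$ non-adaptive queries, even with two-sided error. Then its graphs consist of boundedly many cliques and independent sets, where two parts of the same kind are joined completely or not at all. Conversely, for each bound, the class of all such graphs is non-adaptively testable with $\widetilde O(1/\varepsilon)$ queries.

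Second, suppose that some split graphs are far from the property. Then it is non-adaptively testable with $\widetilde O(1/\varepsilon)$ queries if it is a union of blow-up classes of bounded templates, and otherwise it needs $\Omega(1/\varepsilon^{4/3})$ queries. For these properties, this settles the non-adaptive case of a characterization problem of Goldreich and Ron.

Third, the restriction on split graphs is necessary for this gap. We give a hereditary property that contains all split graphs and has non-adaptive complexity $\widetilde\Theta(1/\varepsilon^{5/4})$.

## 1 Introduction

In correlation clustering (Bansal et al., 2002), every pair of data points is labeled $(+)$ or $(-)$, and one looks for a partition that agrees with the labels. The instance is *clusterable* if some partition agrees with all of them, and *$k$-clusterable* if $k$ clusters suffice. The case $k=2$ is the structural balance of Cartwright & Harary (1956). A property tester (Goldreich et al., 1998) reads a few labels and distinguishes instances that have a property from those that are $\varepsilon$-far from it. It is *non-adaptive* if it chooses all its queries before seeing any answer.

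Deng, Gao, He and Wang (2026) give non-adaptive testers for these three properties. For balance, $O(1/\varepsilon)$ random triangles suffice, which matches the $\Omega(1/\varepsilon)$ bound that holds for every nontrivial property (Fischer, 2024). Their addendum points to the results of Goldreich & Ron (2011) for the other two. Non-adaptively, $k$-clusterability takes $\widetilde\Theta(1/\varepsilon)$ queries for fixed $k$, and clusterability takes $\Theta(1/\varepsilon^{4/3})$.

These bounds suggest asking which properties are as easy to test as balance. Goldreich & Ron (2011) raised this question, and characterizing the properties of lowest query complexity appears in Goldreich's (2021) list of open problems. The closest earlier result is a sufficient condition. Avigad & Goldreich (2011) showed that being a blow-up of a fixed loopless graph is non-adaptively testable with $\widetilde O(1/\varepsilon)$ queries. We know of no earlier general converse.

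### 1.1 Our Contributions

We identify an instance with its graph of $(+)$ edges. Let $Q_{\mathcal P}(\varepsilon)$ be the non-adaptive, two-sided query complexity of a property $\mathcal P$ for large $n$. We do not assume that $\mathcal P$ is hereditary. We call it *nontrivial* if there is $\eta>0$ such that, for every large $n$, some $n$-vertex graph is $\eta$-far from it.

Table 1: Non-adaptive query complexity.

| Property | Earlier bound | This paper |
|---|---|---|
| Split graphs, and the classes $\mathcal S_k$ below | $\widetilde O(1/\varepsilon^2)$, from Sohler (2012) | $\widetilde O(1/\varepsilon)$ |
| Nontrivial, not asymptotically inside any $\mathcal S_k$ | $\Omega(1/\varepsilon)$ in general | $\Omega(1/\varepsilon^{4/3})$ |
| Misses split graphs, fails condition 3 of Theorem 2 | $\Omega(1/\varepsilon)$ in general | $\Omega(1/\varepsilon^{4/3})$ |
| The property of Theorem 4 | none | $\widetilde\Theta(1/\varepsilon^{5/4})$ |

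Let $\mathcal S_k$ consist of the graphs that can be partitioned into at most $k$ cliques and at most $k$ independent sets, so that any two of the cliques, and any two of the independent sets, are joined completely or not at all. Pairs between a clique and an independent set are unrestricted. Thus $\mathcal S_1$ is the class of *split graphs*.

Our first theorem determines how large an easily tested property can be.

**Theorem 1.** *Let $\mathcal P$ be a nontrivial graph property with $\liminf_{\varepsilon\to0}\varepsilon^{4/3}Q_{\mathcal P}(\varepsilon)=0$. Then there is $k$ such that every $n$-vertex graph in $\mathcal P$ is $o(1)$-close to $\mathcal S_k$. Conversely, each $\mathcal S_k$ is nontrivial and has $Q_{\mathcal S_k}(\varepsilon)=\widetilde O(1/\varepsilon)$.*

For example, every nontrivial property that holds for all clusterable graphs needs $\Omega(1/\varepsilon^{4/3})$ non-adaptive queries.

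A *template* is a finite graph in which loops are allowed. A *blow-up* replaces each looped vertex by a clique, each other vertex by an independent set, and each edge by a complete bipartite graph. Parts may have any size, including zero. Two properties are *equivalent* if every $n$-vertex graph in either one is $o(1)$-close to the other.

We say that $\mathcal P$ *misses split graphs* if there is $\eta>0$ such that, for every large $n$, some $n$-vertex split graph is $\eta$-far from $\mathcal P$. This holds for:

- every hereditary property that fails for some split graph, because a random split graph contains that graph with positive induced density;
- every nontrivial property closed under deleting edges, because the complete graph is then the farthest graph;
- every property with $2^{o(n^2)}$ graphs on $n$ vertices, by counting.

**Theorem 2.** *If $\mathcal P$ misses split graphs, the following are equivalent.*

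1. *$\liminf_{\varepsilon\to0}\varepsilon^{4/3}Q_{\mathcal P}(\varepsilon)=0$.*
2. *$Q_{\mathcal P}(\varepsilon)=\widetilde O(1/\varepsilon)$.*
3. *There are a constant $k$ and nonempty families $\mathcal F_n$ of templates with at most $k$ vertices, such that $\mathcal P$ is equivalent to the property that an $n$-vertex graph is a blow-up of a member of $\mathcal F_n$.*

So among these properties no exponent strictly between $1$ and $4/3$ occurs. Clusterability shows that $4/3$ is optimal in both theorems.

The upper bounds come from a single algorithm.

**Theorem 3.** *Let $\mathcal C$ be either $\mathcal S_k$ or a union of blow-up classes of templates with at most $k$ vertices. For $\varepsilon<1/2$ and sufficiently large $n$, there is a non-adaptive algorithm with $O_k(\varepsilon^{-1}\log^6(1/\varepsilon))$ queries that*

- *always answers "YES" if $G\in\mathcal C$;*
- *answers "NO" with probability at least $0.9$ if $G$ is $\varepsilon$-far from $\mathcal C$.*

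Split graphs therefore show that the characterization in Theorem 2 needs its hypothesis. The gap needs it too.

**Theorem 4.** *There is a hereditary property $\mathcal P$ with $\mathcal S_1\subseteq\mathcal P\subseteq\mathcal S_3$ and $Q_{\mathcal P}(\varepsilon)=\widetilde\Theta(1/\varepsilon^{5/4})$.*

We prove Theorem 3 in Section 3, Theorems 1 and 2 in Section 4, and Theorem 4 in Appendix A.

**Techniques.** Goldreich & Ron (2011) prove their lower bound with $\Theta(1/\varepsilon)$ blocks of vertices, inside which a cheap non-adaptive tester sees very little. We turn this into a closure rule for an unknown property: one block may be replaced by another whenever star-shaped queries cannot tell them apart. Ramsey's theorem supplies a place to apply the rule as soon as the templates are unbounded.

The algorithm samples at many scales, as Avigad & Goldreich (2011) do. Its analysis uses sample compression (Littlestone & Warmuth, 1986) and the clique versus independent set protocol of Yannakakis (1991).

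**Further Comparison with Related Work.** Alon et al. (2009) characterize testability with a number of queries independent of $n$. Lovász & Szegedy (2010) do so with graph limits, and we use their framework. Gishboliner & Shapira (2025) survey testability with $\mathrm{poly}(1/\varepsilon)$ queries.

Hurwitz (2011) asked whether adaptive complexity $q$ forces non-adaptive complexity $\widetilde\Theta(q)$ or $\widetilde\Omega(q^{4/3})$. The answer is negative when $q$ grows with $n$ (Goldreich & Wigderson, 2021). By Theorem 2, it is positive when $q=\widetilde\Theta(1/\varepsilon)$ and the property misses split graphs.

## 2 Preliminaries

**Notation.** We write $G(u,v)=1$ for an edge and $G(u,v)=0$ otherwise. The uniform measure on $V$ or $V\times V$ is $\mu$. A graph is $\varepsilon$-far from a property if at least $\varepsilon\binom n2$ pairs must be flipped to obtain it. Properties are closed under isomorphism and contain a graph of every order.

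**Definition 1** (Query complexity). $Q_{\mathcal P}(\varepsilon)$ is the least $q$, possibly infinite, such that for all sufficiently large $n$ some non-adaptive $q$-query algorithm accepts graphs in $\mathcal P$ and rejects $\varepsilon$-far graphs, each with probability at least $2/3$. The algorithm may depend on $n$ and $\varepsilon$, and its running time is unrestricted.

**Definition 2** (Patterns; cf. Feder et al., 2003). A *pattern* is a symmetric matrix $M$ over $\{0,1,*\}$ with no $*$ on the diagonal. Its indices are *colors*, and $c$ is *looped* if $M(c,c)=1$. A coloring $\psi$ *violates* $(u,v)$ if $M(\psi(u),\psi(v))=1-G(u,v)$. The class $\mathcal C(M)$ consists of the graphs that have a coloring violating no pair of distinct vertices.

A template is a pattern without $*$, and then $\mathcal C(M)$ is its class of blow-ups. A *split pattern* has $*$ exactly between looped and unlooped colors. The class $\mathcal S_k$ is a finite union of classes of split patterns.

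**Graph limits.** A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard atomless probability space. The random graph $\mathbb G(n,W)$ has $n$ independent points as vertices, and joins $x,y$ with probability $W(x,y)$. Put $t(F,W)=\Pr[\mathbb G(|F|,W)=F]$, and say that $F$ *occurs* in $W$ if $t(F,W)>0$.

A graph or template $H$ defines a step graphon $W_H$ with equal steps. The distance $\delta_1$ is the infimum of the $L^1$ distance over measure-preserving rearrangements.

**Proposition 2.1** (see Lovász & Szegedy, 2010, Section 2). *Identify graphons that have the same values $t(F,\cdot)$.*

1. *Under the cut distance, graphons form a compact metric space. Convergence in it is convergence of all $t(F,\cdot)$.*
2. *$\mathbb G(n,W)\to W$ almost surely.*
3. *$\delta_1$ is a metric that dominates the cut distance. If $U_n\to U$ and $W_n\to W$, then $\delta_1(U,W)\le\liminf\delta_1(U_n,W_n)$.*

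## 3 Upper Bound for Templates and Split Patterns

In this section $M$ has at most $k$ colors, $\lambda=\ln(2k)$, and constants may depend on $k$.

---

**Algorithm 1. A non-adaptive algorithm for testing $\mathcal C(M)$**

**Input:** A graph $G$; a large power of two $s$, with $q=s^2$; a threshold $T\ge q$.

1. For each $t\in\{1,2,4,\dots,q\}$, draw $L=\lceil C\log^2q\rceil$ *batches*, each of $t$ independent uniform vertices. These points have *level* $t$. If some vertex is drawn twice, answer "YES".
2. Query every pair of points whose levels have product at most $T$.
3. Answer "YES" if the points have a coloring $\phi$ that violates no queried pair, and "NO" otherwise.

---

Here $C$ is a large constant. The algorithm makes $O(T\log^5q)$ queries and accepts every member of $\mathcal C(M)$. The points of level at most $s$ form the *core*. All pairs within the core are queried.

### 3.1 Checking a Fixed Coloring

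Fix a coloring $\psi$ of $V$. A vertex $u$ *excludes* color $c$ for $v$ if $M(\psi(u),c)=1-G(u,v)$. Let $\mathrm{err}(v,c)$ be the measure of such $u$, and let $\mathrm{err}(v)=\min_c\mathrm{err}(v,c)$. A minimizer is a *best color* for $v$.

The analysis uses the following checks on distinct batches.

- The *pair check* takes two batches of level $s$. It fails if $\psi$ violates a pair between them.
- For a power of two $t\le s$, the *$t$-check* takes batches $R$ and $R'$ of levels $t$ and $q/t$. It fails if, for some $v\in R'$, every color is excluded by a point of $R$.

A check is *weak* if it fails on independent random batches with probability less than $1/8$.

**Lemma 3.1.** *Let $E\subseteq V\times V$. Suppose that $a$ random rows and $b$ random columns span a pair of $E$ with probability less than $1/4$. Let $X$ be the rows in which $E$ has density at least $1/b$, and $Y$ the columns in which it has density at least $1/a$. Then $\mu(X)\le1/a$ and $\mu(Y)\le1/b$. The part of $E$ outside these rows and columns has measure at most $1/(ab)$.*

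*Proof.* If $\mu(X)>1/a$ or $\mu(Y)>1/b$, then $E$ is hit with probability at least $(1-1/e)^2>1/4$.

Let $N$ count the sampled pairs in the remaining part, and put $\nu=\mathbb EN$. Given one such pair, the expected number of others in its row is at most $1$, and likewise in its column. Hence $\mathbb EN^2\le\nu(\nu+3)$ and $\Pr[N>0]\ge\nu/(\nu+3)$. This forces $\nu<1$. $\square$

**Lemma 3.2.**

1. *If the pair check is weak, then $X=\{v:\mathrm{err}(v,\psi(v))\ge1/s\}$ has measure at most $1/s$, and the violated pairs with no end in $X$ have measure at most $1/q$.*
2. *If the $t$-checks are weak for $t_0\le t\le t_1$, then $\mu\{\mathrm{err}\ge\lambda/t\}\le t/q$ for these $t$. Moreover, every set $Y$ on which $\mathrm{err}\le2\lambda/t_0$ satisfies*
$$\int_Y\mathrm{err}\,d\mu\le\frac{\lambda\mu(Y)}{t_1}+O\Big(\frac{\log q}q\Big).$$
3. *If all checks are weak, then $G$ is $O(\log q/q)$-close to $\mathcal C(M)$.*

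*Proof.* Part 1 is Lemma 3.1 with $a=b=s$.

For part 2, suppose $\mu\{\mathrm{err}\ge\lambda/t\}>t/q$. Then $R'$ contains such a vertex with probability at least $1-1/e$. Each color for it survives $R$ with probability at most $e^{-\lambda}=1/(2k)$, so the check is not weak. For the integral, each range $\lambda/t\le\mathrm{err}\le2\lambda/t$ contributes at most $2\lambda/q$.

For part 3, give every vertex of $X$ a best color. The violated pairs then have measure at most $1/q+\mu(X)^2+2\int_X\mathrm{err}$. Apply part 2 with $t_0=1$ and $t_1=s$. $\square$

### 3.2 Compressing the Coloring of the Sample

A *description* is a list of $O(\log q)$ sample positions, each with a tag from a set of constant size. A *decoder* takes $G$, a description, and the vertices at the listed positions. It outputs a set $Z\subseteq V$ with $\mu(Z)=O(q^{-3})$ and a list of checks, each on at most three batches. A batch is *clean* if it contains no listed position and no vertex of $Z$.

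**Lemma 3.3.** *Suppose a decoder has the following properties for $G$.*

1. *Whenever Step 3 answers "YES", some description yields checks that never fail on distinct clean batches.*
2. *Every list it outputs contains a check that is not weak.*

*Then, for large $n$, Algorithm 1 answers "NO" with probability at least $0.9$.*

*Proof.* Fix a description, condition on the vertices at its positions, and choose an output check that is not weak. There are at least $L/4$ disjoint tuples of batches of the required levels that contain no listed position. Independently, each tuple is clean and fails the check with probability at least $1/8-O(q^{-2})\ge1/10$.

So this description works with probability at most $0.9^{L/4}$. There are $\exp(O(\log q\cdot\log(Lq)))$ descriptions, and for large $C$ the union bound is at most $1/20$. A repeated vertex has probability $o(1)$ as $n\to\infty$. $\square$

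The next lemma adapts the protocol of Yannakakis (1991). It holds for every pattern.

**Lemma 3.4.** *Let $\phi$ be as in Step 3. Some description determines sets $\Sigma,Z\subseteq V$, with $\mu(Z)\le k^2q^{-3}$, such that a core point outside $Z$ lies in $\Sigma$ exactly when its color is looped.*

*Proof.* Fix an unlooped color $c$ and a looped color $d$. Their core points form an independent set $I$ and a clique $K$. Start with $Z_{cd}=V$ and $\Sigma_{cd}=\emptyset$. Call a vertex *high* if it is adjacent to at least half of the current $Z_{cd}$. While $\mu(Z_{cd})>q^{-3}$, apply the first available rule.

- If some $x\in I\cap Z_{cd}$ is high, record it and move its neighbors from $Z_{cd}$ to $\Sigma_{cd}$.
- If some $x\in K\cap Z_{cd}$ is not high, record it, move it to $\Sigma_{cd}$, and delete its other non-neighbors from $Z_{cd}$.
- Move all high vertices of $Z_{cd}$ to $\Sigma_{cd}$, and set $Z_{cd}=\emptyset$.

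Throughout, $I\cap\Sigma_{cd}=\emptyset$ and $K\subseteq\Sigma_{cd}\cup Z_{cd}$. Each recorded point at least halves $Z_{cd}$, so $O(\log q)$ points are recorded. With suitable tags they determine the process. Take $\Sigma=\bigcup_d\bigcap_c\Sigma_{cd}$ and $Z=\bigcup_{c,d}Z_{cd}$. $\square$

*Proof of Theorem 3.* It suffices to treat one template or split pattern $M$. For a finite union, repeat each tester a constant number of times, and accept if some class is accepted in all of its repetitions.

Run Algorithm 1 with $T=q=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$, and let $G$ be $\varepsilon$-far. Our decoder outputs a coloring $\psi$ with all its checks. By Lemma 3.2(3), one of these is not weak. It remains to verify the first condition of Lemma 3.3.

Let $\phi$ be as in Step 3. If $M$ is a split pattern, its looped and unlooped colors form two *sides*, and Lemma 3.4 assigns a side to every vertex. If $M$ is a template, all colors and vertices are on one side, and $Z=\emptyset$.

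For each color $c$ used by $\phi$, add to the description an *anchor* $a_c$. This is a point of color $c$ whose level $\ell_c$ is as small as possible. Put $\ell_c=\infty$ for unused colors.

Say that $c$ *fits $v$ at level $t$* if $c$ is on the side of $v$, $\ell_c\le t$, and
$$G(v,a_d)=M(c,d)\quad\text{for every color $d$ on that side with }\ell_d\le q/t.$$
A color that fits at one level fits at every higher level. Let $\psi(v)$ be a color that fits $v$ at the lowest possible level. Use a fixed rule to break ties and to color vertices that nothing fits.

Let $u$ be a core point of level $t$ in a clean batch. The color $\phi(u)$ fits $u$ at level $t$, since the relevant pairs $(u,a_d)$ were queried. Hence $\psi(u)$ also fits at level $t$, and
$$\ell_{\psi(u)}\le t,\qquad M(\psi(u),d)=M(\phi(u),d)\ \text{ whenever }\ell_d\le q/t.\tag{1}$$
For $d$ on the other side, both entries are $*$.

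A point $v$ of level $q/t$ has $\ell_{\phi(v)}\le q/t$. By (1), no such $u$ excludes $\phi(v)$ for $v$, so the $t$-check passes. If $u,v$ lie in clean batches of level $s$, two applications of (1) give
$$M(\psi(u),\psi(v))=M(\phi(u),\psi(v))=M(\phi(u),\phi(v)).$$
So the pair check passes too. $\square$

## 4 A Lower Bound for General Graph Properties

In Sections 4.1 and 4.2, $\mathcal P$ is nontrivial, and $\varepsilon\to0$ along a sequence on which $q=Q_{\mathcal P}(\varepsilon)=o(\varepsilon^{-4/3})$. By monotonicity, $Q_{\mathcal P}$ is finite everywhere.

The nonempty closed subsets of graphon space form a compact space under the Hausdorff distance. A *limit set* $\mathcal R$ is a limit of the sets $\{W_G:G\in\mathcal P,\ |G|=n\}$ along a subsequence of sizes. Along that subsequence, each member of $\mathcal R$ is a limit of graphs in $\mathcal P$, and every limit point of such graphs belongs to $\mathcal R$. The family of all limit sets is compact.

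Fix a limit set $\mathcal R$. Let $\mathcal H$ be the hereditary class of graphs that occur in some member of $\mathcal R$.

### 4.1 From Testers to Templates

**Lemma 4.1.**

1. *Let $\mathcal C$ be a property with $Q_{\mathcal C}$ finite everywhere. If $n$-vertex graphs $G_n$ and $G_n'\in\mathcal C$ have the same limit along a sequence of sizes, then $G_n$ is $o(1)$-close to $\mathcal C$.*
2. *Let $\mathbf W,\mathbf W'$ be random graphons with finite support, with $\mathbf W\in\mathcal R$ always. Suppose that for every fixed set of at most $q$ pairs, the laws of their labels under $\mathbf W$ and $\mathbf W'$ have total variation distance at most $1/4$. Then some $W'$ in the support of $\mathbf W'$ has $\delta_1(W',\mathcal R)\le\varepsilon$.*

*Proof.* Run a tester on a randomly relabeled graph. Its queries touch a bounded number of vertices. Along a convergent graph sequence, the law of the answers therefore converges to the law under the limit graphon, uniformly over query sets.

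In part 1, each tester for $\mathcal C$ thus accepts the relabeled $G_n$ with probability at least $2/3-o(1)$. This proves the claim.

For part 2, approximate each possible graphon by a graph sequence, using graphs of $\mathcal P$ for $\mathbf W$. The mixture for $\mathbf W'$ is accepted with probability at least $2/3-1/4-o(1)>1/3$. So for some $W'$, infinitely many of its approximating graphs are within distance $\varepsilon$ of graphs in $\mathcal P$. Take a convergent subsequence of the latter and apply Proposition 2.1(3). $\square$

A tester with $q$ queries cannot notice a reweighting of size about $1/\sqrt q$. This is much larger than $\varepsilon$, so small reweightings can be iterated.

For measurable $f:[0,1]\to[-1,1]$, symmetric measurable $g:[0,1]^2\to[-1,1]$, and $z\ge0$, define a probability measure and a transformation by
$$d\nu_z\propto e^{zf}\,dx,\qquad \Phi_zW=\frac{We^{zg}}{We^{zg}+1-W}.$$
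Let $W_z$ be the graphon $\Phi_zW$ on $([0,1],\nu_z)$.

**Lemma 4.2.** *If $W\in\mathcal R$, then $W_z\in\mathcal R$ for all $z>0$.*

*Proof.* Put $D(y)=\delta_1(W_y,\mathcal R)$ and let $0<\theta\le1/(4\sqrt q)$. Suppose that $U$ on $([0,1],\nu_y)$ belongs to $\mathcal R$. Compare it with $\Phi_\theta U$ on $([0,1],\nu_{y+\theta})$.

By Hoeffding's lemma, reweighting a distribution by $e^{\theta h}$ with $|h|\le1$ gives relative entropy at most $\theta^2/2$. The queries involve at most $2q$ points and $q$ labels, so the chain rule bounds the total by $3q\theta^2/2$. By Pinsker's inequality, the total variation distance is at most $1/4$. Lemma 4.1(2) now puts the new graphon within $\delta_1$-distance $\varepsilon$ of $\mathcal R$.

We have $\Phi_\theta\Phi_y=\Phi_{y+\theta}$, the map $\Phi_\theta$ is pointwise $e^\theta$-Lipschitz, and $\nu_{y+\theta}\le e^{2\theta}\nu_y$. Taking the infimum over $U$ gives
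$$D(y+\theta)\le e^{5\theta}D(y)+\varepsilon.$$
Starting from $D(0)=0$, take $N=\lceil4z\sqrt q\rceil$ equal steps. Then $D(z)\le e^{5z}N\varepsilon$, which tends to $0$. Since $\mathcal R$ is closed, it contains $W_z$. $\square$

Let $\mathcal T(\mathcal R)$ be the set of templates all of whose blow-ups belong to $\mathcal H$.

**Lemma 4.3.**

1. *If every graph occurring in $U$ belongs to $\mathcal H$, then $U\in\mathcal R$.*
2. *Every $F\in\mathcal H$ becomes a member of $\mathcal T(\mathcal R)$ after adding loops at suitable vertices.*

*Proof.* Let $F$, on vertex set $[m]$, occur in $W\in\mathcal R$. Put $E_{ij}=\{W>0\}$ if $ij$ is an edge, and $E_{ij}=\{W<1\}$ otherwise. By the Lebesgue density theorem, there are distinct $x_1,\dots,x_m\in(0,1)$ such that $(x_i,x_j)$ is a density point of $E_{ij}$ for all $i\ne j$. So for every $\eta>0$ there are disjoint intervals $J_i$ of equal length such that $E_{ij}$ covers at least a $1-\eta$ fraction of $J_i\times J_j$.

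Apply Lemma 4.2 with $f$ the indicator of $\bigcup_iJ_i$. Let $g$ be $1$ on $J_i\times J_j$ for edges, $-1$ for non-edges, and $0$ elsewhere. As $z\to\infty$, the measure $\nu_z$ tends in total variation to the uniform measure on $\bigcup_iJ_i$. Also, $\Phi_zW$ converges pointwise, with limit $F(i,j)$ on $E_{ij}\cap(J_i\times J_j)$. Thus $W_z$ converges to a member of $\mathcal R$ within distance $1/m+\eta$ of $W_F$. It follows that
$$\delta_1(W_F,\mathcal R)\le1/m.$$
Taking $F=\mathbb G(m,U)$ and $m\to\infty$ proves part 1.

For part 2, choose $N$ random points in each $J_i$, with $\eta<(mN)^{-2}$. With positive probability, all pairs from different intervals lie in the corresponding $E_{ij}$. So $\mathcal H$ contains a graph with $m$ parts of size $N$, joined according to $F$. By Ramsey's theorem, each part contains a clique or an independent set whose size tends to infinity with $N$. One of the $2^m$ choices of loops therefore works for blow-ups of every size. $\square$

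By part 1, $H\in\mathcal T(\mathcal R)$ if and only if $W_H\in\mathcal R$. In that case $\mathcal R$ contains the step graphon of $H$ with any step sizes.

### 4.2 Replacing Blocks

Consider graphons on $[m]\times\{a,b\}\times[0,1]$. A point has a *block*, a *letter*, and a real coordinate. A *background* fixes the $0/1$ values between different blocks, as a function of blocks and letters only.

Let $\mathcal Y$ and $\mathcal N$ be finitely supported distributions of graphons on $\{a,b\}\times[0,1]$. Call them *star-equivalent* if, for every star and every assignment of letters to its vertices, the labels on its edges have the same joint law under both.

**Lemma 4.4.** *Let $\mathcal Y$ and $\mathcal N$ be star-equivalent. Suppose that for every $m$ there is a background for which every way of filling the blocks from the support of $\mathcal Y$ gives a member of $\mathcal R$. Then the support of $\mathcal N$ is contained in $\mathcal R$.*

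*Proof.* Suppose $U\notin\mathcal R$ has probability $p>0$ under $\mathcal N$. By Lemma 4.3, some $F\notin\mathcal H$ occurs in $U$. Put $\tau=t(F,U)/\binom{|F|}2$ and $m=\lfloor p\tau/(4\varepsilon)\rfloor$. Fill the $m$ blocks independently from $\mathcal Y$ to get $\mathbf W$, and from $\mathcal N$ to get $\mathbf W'$.

With probability $1-o(1)$, at least $pm/2$ blocks of $\mathbf W'$ equal $U$. A member of $\mathcal R$, however rearranged, has $t(F,\cdot)=0$ within each block. Since $t(F,\cdot)$ is $\binom{|F|}2$-Lipschitz in $L^1$, each of these blocks contributes at least $\tau/m^2$ to the distance. On this event,
$$\delta_1(\mathbf W',\mathcal R)\ge\frac{p\tau}{2m}\ge2\varepsilon.$$

Now fix at most $q$ queried pairs. They form at most $q^{3/2}$ triangles. The probability that some block contains a queried triangle or two disjoint queried pairs is at most
$$\frac{q^{3/2}}{m^2}+\frac{q^2}{m^3}=o(1).$$
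Otherwise the queried pairs within each block form a star. Given the blocks and letters of the points, the labels between blocks are fixed, and the labels within different blocks are independent. Star-equivalence then gives identical laws under $\mathbf W$ and $\mathbf W'$.

Conditioning $\mathbf W'$ on the event above changes its law by $o(1)$. This contradicts Lemma 4.1(2). $\square$

**Lemma 4.5.** *$\mathcal H$ does not contain all clusterable graphs, nor all bipartite graphs, nor all complements of either kind.*

*Proof.* Suppose it does. Give each point the fair bit $h=\mathbf 1[x>1/2]$, where $x$ is its real coordinate. Use background $0$. Inside each block, join points with equal bits in the clusterable case, and with different bits in the bipartite case. For the other two cases, complement everything. By Lemma 4.3, the result lies in $\mathcal R$.

The labels on a star within a block are independent fair bits. So Lemma 4.4 puts the constant graphon $1/2$ in $\mathcal R$. Every graph occurs in it, and hence $\mathcal R$ contains all graphons.

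Along the sizes defining $\mathcal R$, take a convergent subsequence of graphs that witness nontriviality. Its limit is in $\mathcal R$, which contradicts Lemma 4.1(1). $\square$

A *ladder* of length $m$ is a template $H$ on $a_1,b_1,\dots,a_m,b_m$ such that, for all $i$ and all $j>i$,
$$\begin{aligned}
&H(a_i,a_i)=\alpha,&&H(b_i,b_i)=\beta,&&H(a_i,b_i)=\gamma,\\
&H(a_i,a_j)=\alpha',&&H(b_i,b_j)=\beta',&&H(a_i,b_j)=\gamma',\qquad H(a_j,b_i)=1-\gamma.
\end{aligned}$$
The six bits are its *type*.

**Lemma 4.6.** *If $\mathcal T(\mathcal R)$ contains ladders of one type and every length, then $\alpha\ne\beta$ and $\mathcal H$ contains every split graph.*

*Proof.* If $\alpha\ne\alpha'$, blowing up the $a_i$ gives all clusterable graphs or all their complements. So Lemma 4.5 gives $\alpha=\alpha'$, and likewise $\beta=\beta'$.

Take the ladder of length $2m$. Color block $i$ in one of two equally likely ways.

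- Points with letter $a$ get $a_{2i-1}$ or $a_{2i}$ according to their fair bit. All points with letter $b$ get $b_{2i-1}$.
- All points with letter $a$ get $a_{2i}$. Points with letter $b$ get $b_{2i-1}$ or $b_{2i}$ according to their fair bit.

This defines $\mathcal Y$. The values between different blocks depend only on blocks and letters, and every outcome lies in $\mathcal R$.

Consider a star within a block. Its $aa$ pairs have label $\alpha$, and its $bb$ pairs have label $\beta$. With probability $1/2$, its $ab$ labels are independent fair bits. With probability $1/2$, they all equal one fair bit. This holds for either letter at the center.

Let $\mathcal N$ have value $\alpha$ on $aa$ pairs and $\beta$ on $bb$ pairs. On $ab$ pairs let it be the constant $1/2$, $0$, or $1$, with probabilities $1/2$, $1/4$, and $1/4$. Then $\mathcal N$ is star-equivalent to $\mathcal Y$.

By Lemma 4.4, $\mathcal R$ contains the graphon with values $\alpha$, $\beta$, and $1/2$. If $\alpha=\beta$, all bipartite graphs or all their complements occur in it, contrary to Lemma 4.5. So $\alpha\ne\beta$, and all split graphs occur in it. $\square$

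### 4.3 Proofs of the Main Theorems

Suppose still that $\mathcal P$ is nontrivial and $\liminf\varepsilon^{4/3}Q_{\mathcal P}(\varepsilon)=0$. Let $\mathcal T$ be the union of $\mathcal T(\mathcal R)$ over all limit sets. The extraction of a ladder below is a standard Ramsey argument (cf. Balogh & Bollobás, 2005).

**Lemma 4.7.** *Suppose a subfamily of $\mathcal T$ has an unbounded number of distinct rows. Then some limit set has every split graph in its class $\mathcal H$. Moreover, the subfamily contains a template with both a looped and an unlooped color.*

*Proof.* Start with $2^N$ colors of a template $H$ that have distinct rows. At step $i$, choose a column $b_i$ on which the remaining rows do not all agree. Keep the larger group, and take $a_i$ from the other. After $N$ steps, $H(a_j,b_i)\ne H(a_i,b_i)$ for all $j>i$.

Color each pair $i<j$ by the submatrix on $a_i,b_i,a_j,b_j$. Ramsey's theorem gives a ladder whose length tends to infinity with $N$. Its vertices need not be distinct colors of $H$, but all its blow-ups are blow-ups of $H$.

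One type occurs with unbounded lengths. So for every $m$, some limit set contains the graphons of all ladders of this type with length at most $m$. By compactness, one limit set contains them all, and Lemma 4.6 applies to it. The conclusion $\alpha\ne\beta$ gives the last assertion. $\square$

Merging colors with identical rows does not change the blow-ups of a template. So a bound on the number of distinct rows is a bound on the number of colors.

*Proof of Theorem 1.* By Lemma 4.7, there is $k$ such that every loopless or fully looped member of $\mathcal T$ has at most $k$ distinct rows. For any limit set and any $F\in\mathcal H$, add loops as in Lemma 4.3(2). Applying the bound to the looped and unlooped vertices separately shows that $F\in\mathcal S_k$.

Suppose graphs $G_n\in\mathcal P$ stay a constant distance from $\mathcal S_k$ along a subsequence. Refine it so that it defines a limit set and $G_n\to W$. Almost surely, the graphs $\mathbb G(n,W)$ belong to $\mathcal S_k$ and converge to $W$. This contradicts Lemma 4.1(1), which applies to $\mathcal S_k$ by Theorem 3.

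For the converse, Theorem 3 gives the tester. To see that $\mathcal S_k$ is nontrivial, color a disjoint union of $k+1$ nearly equal cliques by a split pattern with $k$ colors of each kind. Consider the most frequent color in each clique. Either one of these is unlooped, or two are the same looped color. In both cases $\Omega_k(n^2)$ pairs are violated. $\square$

*Proof of Theorem 2.* The implication $(2)\Rightarrow(1)$ is immediate.

For $(3)\Rightarrow(2)$, apply Theorem 3 to $\mathcal F_n$ with parameter $\varepsilon/2$. Each query is a uniformly random pair, so changing $o(n^2)$ labels changes the acceptance probability by $o(1)$. Hence graphs in $\mathcal P$ are accepted with probability $1-o(1)$. For large $n$, graphs that are $\varepsilon$-far from $\mathcal P$ are $\varepsilon/2$-far from the blow-ups.

For $(1)\Rightarrow(3)$, note that $\mathcal P$ is nontrivial. Suppose some limit set had every split graph in its class $\mathcal H$. By Lemma 4.3(1), it would contain every limit of split graphs. Lemma 4.1(1) would then contradict the assumption that $\mathcal P$ misses split graphs. So, by Lemma 4.7, there is $k$ such that every member of $\mathcal T$ has at most $k$ distinct rows.

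For a limit set $\mathcal R$, let $\mathcal F(\mathcal R)$ consist of the members of $\mathcal T(\mathcal R)$ with at most $k$ colors. By Lemma 4.3, $\mathcal H$ is exactly the class of their blow-ups, and $\mathcal H$ determines $\mathcal R$. Thus there are finitely many limit sets. Put $\mathcal F_n=\mathcal F(\mathcal R)$, where $\mathcal R$ is a limit set nearest to the $n$-vertex part of $\mathcal P$.

If equivalence failed, it would fail along a subsequence that defines a limit set $\mathcal R$ and on which the offending graphs converge to some $W$. Eventually $\mathcal F_n=\mathcal F(\mathcal R)$ on this subsequence. Whether the offending graphs lie in $\mathcal P$ or in $\mathcal H$, their limit $W$ belongs to $\mathcal R$. So $W$ is a limit both of graphs in $\mathcal P$ and of the graphs $\mathbb G(n,W)\in\mathcal H$. Both properties are testable, and Lemma 4.1(1) gives a contradiction. $\square$

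## 5 Discussion and Conclusion

Among properties that miss split graphs, balance and $k$-clusterability are typical of those with nearly linear non-adaptive testers. Clusterability attains the next possible complexity.

We do not obtain a complete list among properties that contain all split graphs. Theorem 1 confines the nontrivial easy ones to the classes $\mathcal S_k$, and Theorem 4 shows that intermediate complexities occur there. We leave open whether their exponents can be arbitrarily close to $1$.

The adaptive characterization also remains open. It must be different, since clusterability has an adaptive tester with $\widetilde O(1/\varepsilon)$ queries (Goldreich & Ron, 2011).

## References

- N. Alon, E. Fischer, I. Newman, A. Shapira. A combinatorial characterization of the testable graph properties: it's all about regularity. *SIAM J. Comput.*, 2009.
- L. Avigad, O. Goldreich. Testing graph blow-up. *RANDOM*, 2011.
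- J. Balogh, B. Bollobás. Unavoidable traces of set systems. *Combinatorica*, 2005.
- N. Bansal, A. Blum, S. Chawla. Correlation clustering. *FOCS*, 2002.
- D. Cartwright, F. Harary. Structural balance: a generalization of Heider's theory. *Psychological Review*, 1956.
- C. Deng, J. Gao, S. He, C. Wang. Efficient testing for correlation clustering: improved algorithms and optimal bounds. *ICLR*, 2026.
- T. Feder, P. Hell, S. Klein, R. Motwani. List partitions. *SIAM J. Discrete Math.*, 2003.
- E. Fischer. A basic lower bound for property testing. Preprint, 2024.
- L. Gishboliner, A. Shapira. Polynomial property testing. arXiv:2508.16878, 2025.
- O. Goldreich. Open problems in property testing of graphs. Manuscript, 2021.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- O. Goldreich, D. Ron. Algorithmic aspects of property testing in the dense graphs model. *SIAM J. Comput.*, 2011.
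- O. Goldreich, A. Wigderson. Non-adaptive vs adaptive queries in the dense graph testing model. *FOCS*, 2021.
- J. Hurwitz. A nearly-quadratic gap between adaptive and non-adaptive property testers. arXiv:1102.5309, 2011.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- L. Lovász, B. Szegedy. Testing properties of graphs and functions. *Israel J. Math.*, 2010. arXiv:0803.1248.
- C. Sohler. Almost optimal canonical property testers for satisfiability. *FOCS*, 2012.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A A Property of Intermediate Complexity

We prove Theorem 4 for $\mathcal P=\mathcal C(M)$, where $M$ is the pattern
$$\begin{array}{c|cccccc}
&A_0&A_1&A_2&K_1&K_2&K_3\\\hline
A_0&0&0&0&*&*&*\\
A_1&0&0&1&0&*&*\\
A_2&0&1&0&0&*&*\\
K_1&*&0&0&1&0&0\\
K_2&*&*&*&0&1&0\\
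K_3&*&*&*&0&0&1
\end{array}$$
This property is hereditary, and $\mathcal S_1\subseteq\mathcal P\subseteq\mathcal S_3$.

**Lemma A.1.** *$Q_{\mathcal P}(\varepsilon)=\widetilde O(\varepsilon^{-5/4})$.*

*Proof.* Run Algorithm 1 with
$$s=r^2,\qquad q=r^4=\Theta(\varepsilon^{-1}\log(1/\varepsilon)),\qquad T=r^5,$$
where $r$ is a power of two. Put $\lambda=\ln12$. We construct a decoder for Lemma 3.3.

Let $\phi$ be as in Step 3, with anchors $a_c$ and levels $\ell_c$ as before. By symmetry, assume $\ell_{A_1}\le\ell_{A_2}$. If $A_2$ is unused, replace $A_1$ by $A_0$, which keeps $\phi$ valid.

Take $\Sigma$ and $Z$ from Lemma 3.4. On $\Sigma$, let $\psi(v)$ be the color of the first looped core anchor adjacent to $v$, or $K_3$ if there is none. Then $\psi=\phi$ on looped points of clean core batches.

**Case 1: $A_2$ is unused or $\ell_{A_2}\le r^3$.** Outside $\Sigma$, give color $A_1$ to neighbors of $a_{A_2}$, color $A_2$ to the remaining neighbors of $a_{A_1}$, and color $A_0$ to all other vertices. The core is queried against these two anchors when they exist. So $\psi=\phi$ on clean core batches, and all checks of $(M,\psi)$ pass on clean batches. If they are all weak, Lemma 3.2(3) shows that $G$ is $O(\log q/q)$-close.

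**Case 2: $r^3<\ell_{A_2}\le q$.** Let $U$ be the set of neighbors of $a_{A_2}$ outside $\Sigma$. Put $\psi=A_1$ on $U$, and $\psi=A_0$ elsewhere outside $\Sigma$. Then $\psi=\phi$ on clean batches of level at most $r$.

Let $M'$ be the submatrix on $A_0,K_1,K_2,K_3$. Obtain $\psi'$ and $\phi'$ by replacing $A_1$ with $A_0$. The coloring $\phi'$ is valid for $M'$ on levels at most $r^3$, and it equals $\psi'$ on clean core batches. Write $\mathrm{err}'$ for errors with respect to $(M',\psi')$.

The decoder outputs the following checks.

- The $t$-checks of $(M,\psi)$ for $t\le r$.
- The pair check of $(M',\psi')$, and its $t$-checks for $r\le t\le s$.
- A *triple check* on batches $R,S,R'$ of levels $r,s,r^3$. It fails if some $v\in R'$ has a neighbor in $R\cap U$, and both $K_2$ and $K_3$ are excluded for $v$ by points of $S$ under $(M',\psi')$.

The first two kinds pass on clean batches by the observations above. So does the triple check, because a point of level $r^3$ with a queried neighbor of color $A_1$ must have color $K_2$ or $K_3$.

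Suppose all these checks are weak. We construct a coloring of $V$ with few violations. Let
$$D=\{v:\mathrm{err}'(v,K_2)\ge\lambda/s\ \text{ and }\ \mathrm{err}'(v,K_3)\ge\lambda/s\}.$$
Given an edge from $R\cap U$ to $R'\cap D$, the triple check fails with probability at least $5/6$. Such an edge therefore appears with probability less than $1/4$. Lemma 3.1 gives sets $X_1,Y_1$ with $\mu(X_1)\le1/r$ and $\mu(Y_1)\le1/r^3$, such that the edges from $U\setminus X_1$ to $D\setminus Y_1$ have measure at most $1/q$.

Let $X_0$ be the set given by Lemma 3.2(1) for $(M',\psi')$. Define
$$X=X_0\cup\big(\psi^{-1}(K_1)\setminus D\big),\qquad Y=Y_1\cup\{\mathrm{err}'\ge\lambda/r\}.$$
Then $\mu(Y)\le2/r^3$ by Lemma 3.2(2).

Also $\mu(X)=O(1/s)$. Indeed, if some $v$ lies in $X\setminus X_0$, then for some $j\in\{2,3\}$,
$$\mu(\psi^{-1}(K_1))\le\mathrm{err}'(v,K_1)+\mathrm{err}'(v,K_j)<(1+\lambda)/s.$$

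Define a coloring $\chi$ as follows.

- On $Y$, use a best color for $(M,\psi)$.
- On $(X\setminus Y)\cap D$, use a best color for $(M',\psi')$.
- On the rest of $X\setminus Y$, use a color $K_2$ or $K_3$ whose $\mathrm{err}'$ is below $\lambda/s$.
- Outside $X\cup Y$, use $\psi'$ on $X_1$ and $\psi$ elsewhere.

Outside $Y$, color $A_2$ is absent, color $A_1$ occurs only in $U\setminus X_1$, and color $K_1$ occurs only in $D$. So the violated $A_1K_1$ pairs outside $Y$ have measure at most $2/q$.

Any other violated pair outside $Y$ remains violated for $M'$ when $A_1$ is replaced by $A_0$. By Lemma 3.2, these pairs have measure at most
$$\frac1q+\mu(X)^2+2\int_{X\setminus Y}\Big(\mathrm{err}'+\frac\lambda s\Big)d\mu=O\Big(\frac{\log q}q\Big).$$

Finally, $\mu\{\chi\ne\psi\}=O(1/r)$. The violated pairs that meet $Y$ have measure at most
$$2\int_Y\mathrm{err}\,d\mu+2\mu(Y)\,\mu\{\chi\ne\psi\}=O\Big(\frac{\log q}q\Big),$$
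by Lemma 3.2(2) with $t_0=1$ and $t_1=r$.

In both cases, an $\varepsilon$-far graph has a check that is not weak. Lemma 3.3 completes the proof. $\square$

**Lemma A.2.** *$Q_{\mathcal P}(\varepsilon)=\Omega(\varepsilon^{-5/4})$.*

*Proof.* Fix a small $p>0$ and let $n\to\infty$. Assign each vertex independently to $P$, $J$, $I$, or $B$, with probabilities $1/2$, $p$, $p^2$, and $1/2-p-p^2$. Each vertex also gets an independent fair bit, which divides $P$ into $P_0,P_1$ and $J$ into $J_0,J_1$.

Make $B$, $J_0$, and $J_1$ cliques. Join $P$ completely to $B$, and $P_1$ completely to $I$. Join each $I$–$B$ pair with probability $1/2$.

Each $P$–$J$ pair is independently *active* with probability $p$. In the YES distribution, an active pair is an edge when its two bits agree. In the NO distribution, it is an edge according to a fresh fair coin. There are no other edges.

*YES graphs are in $\mathcal P$.* Color $P_0,P_1,I,J_0,J_1,B$ with $A_0,A_1,A_2,K_1,K_2,K_3$, respectively.

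*NO graphs are far.* With probability $1-o(1)$, all six classes have their expected size up to $o(n)$. By Chernoff and union bounds, all linear-size subsets of $P$ and $J$ then have edge density $p/2\pm o(1)$ between them. For subsets of $I$ and $B$, the density is $1/2\pm o(1)$.

Suppose a coloring violates fewer than $cp^2n^2$ pairs, for a small absolute constant $c$. In each class, keep only the vertices of its most frequent color.

The cliques $J_0,J_1,B$ must receive the three looped colors, and $P_1$ must be unlooped. There are $\Omega(p^2n^2)$ edges and $\Omega(p^2n^2)$ non-edges between $I$ and $B$, so $I$ is unlooped too. The edges between $I$ and $P_1$ then force $P_1$ to have color $A_1$ or $A_2$. But $P_1$ has $\Omega(p^2n^2)$ edges to each of $J_0,J_1,B$, and one of these has color $K_1$. This contradiction shows that NO graphs are $\Omega(p^2)$-far with probability $1-o(1)$.

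*The distributions are hard to distinguish.* Fix $q\le p^{-5/2}/10$ queried pairs. Call one *informative* if it is an $I$–$P$ pair, a $J$–$J$ pair, or an active $P$–$J$ pair. Only these labels can depend on the bits.

Call an active queried pair $uv$, with $u\in P$ and $v\in J$, *bad* if there are other informative pairs $wu$ and $vw'$. A fixed queried path $w,u,v,w'$ on four distinct vertices has this form with probability at most $p^2\cdot2p^2\cdot2p$. There are at most $4q^2$ ordered paths.

If $w=w'$, then $w\in J$ and $wu$ is active, so the probability is at most $p^4$. There are at most $6q^{3/2}$ ordered triangles. Hence a bad pair exists with probability at most
$$16q^2p^5+6q^{3/2}p^4\le0.16+O(p^{1/4}).$$

Condition on classes and active pairs for which no bad pair exists. Every active queried pair then has an endpoint whose bit affects no other queried label. So in the YES distribution, the active labels are independent fair coins, independent of all other labels. The same holds in the NO distribution.

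For small $p$, the total variation distance is therefore below $1/4$, and no tester can distinguish the two distributions. Taking $\varepsilon=\Theta(p^2)$ proves the lemma. $\square$

Lemmas A.1 and A.2 prove Theorem 4.
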